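# Matching capacitance bounds for ad hoc dc microgrids under arbitrary load switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** The units of an ad hoc microgrid are designed before anyone knows how they will be wired together or when they will be used. The existing topology-independent transient certificate covers one switching event at one load. We allow all loads to switch at all times. We consider a dc network of fixed but unknown topology, initially at equilibrium, with ideal sources at a common voltage and line time constants at most $\tau$. The constant power loads have capacitors $C_k$ and ratings $\bar p_k$, whose sum $P$ is at most the static loading limit. Let $V_h$ be the worst-case static voltage. We show that the index $\Gamma=\tau(\sum_k\bar p_k^2/C_k)^{1/2}/\min_k C_k^{1/2}$ decides, up to a universal constant, whether voltage collapse is possible. If $\Gamma\le V_h^2/100$, no switching pattern collapses any network, even at the static limit, and the network returns to equilibrium when switching stops. If $\Gamma>\pi V_h^2$, fast switching collapses some network with short lines and a large junction capacitor. The smallest standard load capacitor that keeps every set of loads of total rating $P$ above $V_h-\Delta$ is $2\tau P/(\pi V_h\Delta)$, up to an additive term of at most $100\tau P/V_h^2$.

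**Index Terms:** Network analysis and control, power systems, stability of nonlinear systems, voltage collapse.

## I. Introduction

An ad hoc microgrid is assembled by its users from standard sources, loads and cables. The designer chooses the components but controls neither the topology nor the moments at which appliances turn on and off. Regulated loads draw more current as their voltage falls, and line inductance forms resonant circuits with their input capacitors. The design question is how much capacitance makes every wiring safe under every pattern of use.

Belk, Inam, Perreault and Turitsyn [2] gave topology-independent conditions for small-signal stability, and asked how resilient such networks are to routine switching. The work closest to ours is that of Cavanagh, Belk and Turitsyn [1]. Using a Brayton–Moser potential [3], they found a capacitance that suffices when one load of limited size switches once, starting from equilibrium. Later decentralized certificates allow detailed converter models but concern small signals [4], [5]. Other studies certify robust stability or a region of attraction for a given network [6], [7]. In integrated circuit design, vectorless verification bounds the voltage drop of a given RLC grid under unknown bounded currents [8].

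To our knowledge, none of these results covers repeated switching on an unknown topology. Three difficulties arise. Successive events can pump a resonance. The network can focus the energy supplied by many loads onto one capacitor. Finally, at the static loading limit the equilibrium can be a saddle-node, which leaves no energy barrier to absorb a disturbance.

We give sufficient conditions, Eqs. (12) and (13), and a necessary condition, Eq. (17), that match up to universal constants for every collection of loads. For a standard load capacitor they give the exact leading constant as the allowed dip tends to zero, Eq. (19). The worst case has three buses, whereas the static worst case has two.

We use the circuit model of [1], but we bound the sum of the load ratings, while [1] bounds only the instantaneous total power. Section V shows that this distinction matters under repeated switching, and proves a weaker guarantee under the instantaneous bound.

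Several of our tools are classical. These are peak bounds from impulse responses and exponentially weighted small-gain estimates [9], square-wave excitation of a resonance [10], and the integral representation of Nevanlinna functions [11]. Lemma 3 is in the spirit of the Foster and Cauer expansions of networks with two kinds of elements.

## II. Models and Notation

Source buses are held at voltage $V_0$. Every other bus $k$ has a capacitance $C_k>0$ and is joined to a source by some path. It is either a load bus, $k\in\mathcal L$, or a junction, where $p_k=0$. With $\nabla$ the incidence matrix, the dynamics are

$$
L_\alpha\dot i_\alpha=-R_\alpha i_\alpha+(\nabla v)_\alpha,\qquad
C_k\dot v_k=-\frac{p_k(t)}{v_k}-(\nabla^\top i)_k. \tag{1}
$$

An *inventory* is a finite list of load ratings and capacitors $(\bar p_k,C_k)_{k\in\mathcal L}$, all positive. A network built from it is *admissible* if $R_\alpha>0$, $\tau_\alpha=L_\alpha/R_\alpha\in[0,\tau]$ and $\sum_\alpha R_\alpha\le R$. The topology, the number of sources and junctions, and the junction capacitances are arbitrary. We assume

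$$
P=\sum_{k\in\mathcal L}\bar p_k\le P_0=\frac{V_0^2}{4R}. \tag{2}
$$

The two branches of the nose curve are

$$
V_{h},V_{l}=\frac{V_0}{2}\Big(1\pm\sqrt{1-P/P_0}\Big),\qquad V_h+V_l=V_0,\quad V_hV_l=RP. \tag{3}
$$

Let $\nabla_\alpha$ be row $\alpha$ of $\nabla$, restricted to the non-source buses and written as a column. The resistance matrix $Z=(\sum_\alpha\nabla_\alpha\nabla_\alpha^\top/R_\alpha)^{-1}$ satisfies $0\le Z_{kj}\le Z_{kk}\le R$.

For constant $p_k\in[0,\bar p_k]$, the equilibrium load voltages solve $v_k=V_0-\sum_jZ_{kj}p_j/v_j$. The right side maps $[V_h,V_0]^{\mathcal L}$ into itself, so it has a fixed point there. Two distinct fixed points in this box would give $\|v-v'\|_\infty<(RP/V_h^2)\|v-v'\|_\infty$, which is impossible. We call this unique solution the *high-voltage equilibrium* (compare [1], [12]).

A *switching pattern* is any family of measurable functions $p_k(t)\in[0,\bar p_k]$. For $t<0$ the powers are constant and the network rests at its high-voltage equilibrium. The network *collapses* if the smallest load voltage approaches zero in finite time. Let $V_*$ be the infimum of the load voltages over all admissible networks, all switching patterns and all times before collapse.

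With $C_{\min}=\min_{k\in\mathcal L}C_k$, our bounds on $V_*$ involve

$$
\Gamma=\frac{\tau}{\sqrt{C_{\min}}}\Big(\sum_{j\in\mathcal L}\frac{\bar p_j^2}{C_j}\Big)^{1/2},\qquad
\Lambda=\min\Big\{\frac{\Gamma}{\sqrt2},\ \frac{2\tau P}{\pi C_{\min}}\Big\},\qquad
\epsilon=\frac{\Gamma}{V_h^2}. \tag{4}
$$

Note that $\tau\bar p_k/C_k\le\Gamma\le\tau P/C_{\min}$. Hence $2\Gamma/\pi\le\Lambda\le\Gamma/\sqrt2$.

In the lemmas and proofs, time is measured in units of $\tau$. Thus $\tau=1$, and $C_k$ stands for $C_k/\tau$. We write $x^\pm=\max(\pm x,0)$ and $\mathbf C=\operatorname{diag}(C_k)$. Kernels vanish for $t<0$, and convolutions extend over the whole past.

Seen from the load currents $f_j=p_j/v_j$, the circuit is linear. It is exponentially stable, because every line dissipates and every bus is connected to a source. Therefore

$$
V_0-v_k=\sum_{j\in\mathcal L}h_{kj}*f_j,\qquad
\hat h(s)=\Big(s\mathbf C+\sum_\alpha\frac{\nabla_\alpha\nabla_\alpha^\top}{R_\alpha(1+\tau_\alpha s)}\Big)^{-1}. \tag{5}
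$$

In particular, a solution whose load voltages stay away from zero exists for all time and is bounded.

## III. Repeated Switching in a Two Bus System

We begin with one load fed through a line of resistance $R_1$ and time constant $1$. Its impulse response is $g_\lambda/C$, where $\lambda=1/(R_1C)$ and

$$
\ddot g_\lambda+\dot g_\lambda+\lambda g_\lambda=0,\quad g_\lambda(0)=1,\quad \dot g_\lambda(0)=0,\qquad
\hat g_\lambda(s)=\frac{1+s}{s(1+s)+\lambda}. \tag{6}
$$

**Lemma 1.** *For every $\lambda>0$ we have $|g_\lambda|\le1$, $\int g_\lambda=1/\lambda$, and*

$$
N_\lambda:=\int_0^\infty g_\lambda^-\,dt\le\frac2\pi. \tag{7}
$$

*For $\lambda\le1/4$, $g_\lambda$ is positive and decreasing. For $\lambda\le2/9$ it satisfies $e^{-r_\lambda t}\le g_\lambda(t)\le2e^{-r_\lambda t}$, where $r_\lambda=\frac12-\sqrt{\frac14-\lambda}$. For $\lambda>3/16$,*

$$
H_\lambda:=\int_0^\infty g_\lambda^2\,e^{t/2}\,dt=\frac{16\lambda+6}{16\lambda-3}. \tag{8}
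$$

*Proof.* The quantity $\dot g_\lambda^2+\lambda g_\lambda^2$ is nonincreasing, and $\hat g_\lambda(0)=1/\lambda$. This gives the first two claims.

For $\lambda<1/4$ and $r=r_\lambda$,

$$
g_\lambda(t)=\frac{(1-r)e^{-rt}-re^{-(1-r)t}}{1-2r},
$$

and $g_{1/4}=(1+t/2)e^{-t/2}$. These functions are positive and decreasing. The two-sided bound follows because $r\le1/3$ when $\lambda\le2/9$.

For $\lambda>1/4$, put $\omega=\sqrt{\lambda-1/4}$ and $\psi=\arctan(1/(2\omega))$. Then

$$
g_\lambda(t)=\frac{\sqrt\lambda}{\omega}e^{-t/2}\cos(\omega t-\psi).
$$

Its zeros are $t_m=(\psi+\pi/2+m\pi)/\omega$ for $m\ge0$, and $|\dot g_\lambda(t_m)|=\sqrt\lambda\,e^{-t_m/2}$. Integrating (6) over each negative lobe $[t_{2m},t_{2m+1}]$ gives

$$
N_\lambda=\frac1{\sqrt\lambda}\sum_{m\ge0}e^{-t_m/2}
=\frac{e^{-\psi/(2\omega)}}{2\sqrt\lambda\,\sinh(\pi/(4\omega))}
\le\frac{2\omega}{\pi\sqrt\lambda}\le\frac2\pi .
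$$

Finally, $g_\lambda e^{t/4}$ has transform $(s+c)/(s^2+a_1s+a_0)$ with $c=3/4$, $a_1=1/2$ and $a_0=\lambda-3/16$. Its squared $L^2$ norm is $(a_0+c^2)/(2a_0a_1)$, which is (8). ∎

The next lemma converts a linear gain into a voltage guarantee on any network. Let $\underline v(t)$ be the smallest load voltage seen up to time $t$.

**Lemma 2.** *Suppose that $V_0-v_k(t)\le G/\underline v(t)$ for all loads and times. If $V_0/2<V_{\rm tr}\le V_h$ and $0\le G\le V_{\rm tr}(V_0-V_{\rm tr})$, then $\underline v\ge V_{\rm tr}$ for all time.*

*Proof.* The function $\underline v$ is continuous, starts at or above $V_h$, and satisfies $\underline v(V_0-\underline v)\le G$. It therefore cannot enter $(V_0/2,V_{\rm tr})$. ∎

**Remark 1.** For the two bus system we may take $G=P(R_1+N_\lambda/C)$. If $C\ge5/R$, then $G\le RP$ for every $R_1\le R$, since either $N_\lambda=0$ or $R_1<4/C$. So for $P<P_0$ and such a capacitor, no switching pattern takes this system below $V_h$. Theorem 3 shows that with three buses no finite capacitor has this property.

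## IV. Generalization to Networks

We first show that every admissible network is a positive mixture of two bus systems (Lemma 3). This gives a gain bound (Lemma 4) and a certificate for $P<P_0$ (Theorem 1). A cancellation argument then reaches the static limit (Lemma 5 and Theorem 2). We finish with convergence to equilibrium (Corollary 1) and the necessary condition (Theorem 3).

**Lemma 3.** *For every admissible network there is a measure $M$ with values in the real positive semidefinite matrices, supported in $[\lambda_0,\infty)$ for some $\lambda_0>0$, such that*

$$
h(t)=\int g_\lambda(t)\,dM(\lambda),\qquad \int dM=\mathbf C^{-1},\qquad \int\frac{dM}{\lambda}=Z. \tag{9}
$$

*Proof.* We use the following standard fact [11]. Suppose that $\phi$ is analytic in the upper half-plane, $\operatorname{Im}\phi\le0$, and $w\phi(w)\to c<\infty$ as $w\to\mathrm i\infty$. Then $\phi(w)=\int d\mu(\lambda)/(w+\lambda)$ for a unique positive measure $\mu$ on $\mathbb R$, of mass $c$. If $\phi$ extends analytically with real values across an open interval $J$, then $\mu(-J)=0$.

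For $w\notin(-\infty,-1/4]$, put $s=\sqrt{w+1/4}-1/2$. Then $w=s(1+s)$ and $\operatorname{Re}s>-1/2$. Define

$$
K(w)=(1+s)\hat h(s)^{-1}=w\mathbf C+\sum_\alpha\frac{1+s}{1+\tau_\alpha s}\,\frac{\nabla_\alpha\nabla_\alpha^\top}{R_\alpha}.
$$

If $\operatorname{Im}w>0$, then $\operatorname{Im}s>0$ and

$$
\operatorname{Im}\frac{1+s}{1+\tau_\alpha s}=\frac{(1-\tau_\alpha)\operatorname{Im}s}{|1+\tau_\alpha s|^2}\ge0 .
$$

Thus $\operatorname{Im}K\succ0$, so $K$ is invertible and $\operatorname{Im}K^{-1}\prec0$. The sum in $K$ is $O(|w|^{1/2})$ for large $w$, so $wK^{-1}\to\mathbf C^{-1}$. Also, $K$ is real and positive definite on $(-\lambda_0,\infty)$ for some $\lambda_0>0$.

Apply the fact above to $x^\top K^{-1}x$ for real $x$, and polarize. This gives $K(w)^{-1}=\int dM/(w+\lambda)$, with the stated mass and support. Setting $w=0$ gives the last identity in (9). Multiplying by $1+s$ gives $\hat h=\int\hat g_\lambda\,dM$ for $s>0$. The first identity follows from uniqueness of the Laplace transform. ∎

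For a Borel set $S\subset(0,\infty)$, write

$$
h^S=\int_Sg_\lambda\,dM,\qquad Z^S=\int_S\frac{dM}{\lambda},\qquad
B_k^S=\frac12\sum_{j\in\mathcal L}\bar p_j\big(Z^S_{kk}+Z^S_{jj}\big).
$$

The quantity $B^S_k$ is additive in $S$, and $B_k^{(0,\infty)}\le RP$.

For bounded real $\phi$, the Cauchy–Schwarz inequality gives

$$
\Big|x^\top\!\int\phi\,dM\;e_k\Big|^2\le x^\top\mathbf C^{-1}x\int\phi^2\,dM_{kk}.
$$

Choose $x_j=\pm\bar p_j$ at the loads and $x_j=0$ elsewhere. For $k\in\mathcal L$ we obtain

$$
\sum_j\bar p_j\Big|\int\phi\,dM_{kj}\Big|\le\Gamma\Big(C_k\int\phi^2\,dM_{kk}\Big)^{1/2}. \tag{10}
$$

Here $C_kM_{kk}$ is a probability measure.

**Lemma 4.** *For every load $k$ and every $S$,*

$$
\sum_j\bar p_j\int_0^\infty(h^S_{kj})^+\,dt\le B_k^S+\Lambda. \tag{11}
$$

*Proof.* Positivity of $M$ gives $|M_{kj}|\le\mu_j:=\frac12(M_{kk}+M_{jj})$, and $\mu_j$ has mass at most $1/C_{\min}$. By Lemma 1, both $g_\lambda^+$ and $g_\lambda^-$ have integral at most $1/\lambda+N_\lambda$. The left side of (11) is therefore at most $B_k^S+2P/(\pi C_{\min})$.

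For the other bound, let $\theta=4\lambda/(4\lambda+3)$ for $\lambda>1/4$, and $\theta=0$ otherwise. This weight satisfies

$$
(1-\theta)N_\lambda\le\frac{\theta}{2\lambda},\qquad \theta^2H_\lambda\le1\quad(\lambda>1/4).
$$

The first inequality follows from $N_\lambda\le2/3$, and it also holds trivially for $\lambda\le1/4$. With $x=4\lambda>1$, the second reduces to $15x^2+18x\ge27$.

Split $h^S=h'+h''$, where $h'=\int_S\theta g_\lambda\,dM$. Since $(h'_{kj})^+=\frac12h'_{kj}+\frac12|h'_{kj}|$,

$$
\int(h_{kj}^S)^+dt\le\int_S\Big[(1-\theta)\Big(\frac1\lambda+N_\lambda\Big)+\frac\theta{2\lambda}\Big]d\mu_j+\frac12\int|h'_{kj}|\,dt .
$$

The bracket is at most $1/\lambda$. By (10) and Cauchy–Schwarz in time,

$$
\sum_j\bar p_j\int|h'_{kj}|\,dt\le\Gamma\Big(\int_0^\infty e^{-t/2}dt\Big)^{1/2}\Big(C_k\int_{\lambda>1/4}\theta^2H_\lambda\,dM_{kk}\Big)^{1/2}\le\sqrt2\,\Gamma .
$$

So the left side of (11) is also at most $B_k^S+\Gamma/\sqrt2$. ∎

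**Theorem 1.** *Assume (2) and let $V_0/2<V_{\rm tr}<V_h$. Then $V_*\ge V_{\rm tr}$ whenever*

$$
\Lambda\le(V_h-V_{\rm tr})(V_{\rm tr}-V_l). \tag{12}
$$

*Proof.* Up to time $t$ we have $0\le f_j\le\bar p_j/\underline v(t)$. By (5) and (11), Lemma 2 applies with $G=RP+\Lambda$. By (3), its condition on $G$ is (12). ∎

Condition (12) demands unbounded capacitance as $P\to P_0$, because its proof lets the loads draw their peak current forever. In fact a load draws more than $\bar p_j/V_h$ only during an undershoot, and an undershoot requires an earlier deficit of current. We will show that, on the slow modes, the deficit outweighs the excess. The next lemma selects the time scale on which the two are compared.

**Lemma 5.** *Let $q>0$ be continuous, log-convex and exponentially decaying on $[0,\infty)$. There are $\gamma\in(0,1/8]$ and a splitting $q=q_1+q_2$ into nonnegative functions such that $q_2e^{\gamma t}$ is nondecreasing and $\int q_1e^{\gamma t}dt\le16\,q(0)$.*

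*Proof.* Let $\rho$ be the right derivative of $-\log q$, which is nonincreasing. Put $\chi(t)=\min\{1/8,2/t\}$ and $T=\inf\{t>0:\rho(t)\le\chi(t)\}$. For $t<T$ we have $q(t)\le q(0)\exp(-\int_0^t\chi)$.

If $T=\infty$, then $\int q\le(8+8e^{-2})q(0)<16q(0)$. Take $q_1=q$ and $\gamma$ small.

Otherwise take $\gamma=\chi(T)$, with $\chi(0)=1/8$, and $q_1=q\mathbf 1_{[0,T)}$. Since $\rho\le\gamma$ on $(T,\infty)$, the function $q_2e^{\gamma t}$ is nondecreasing. It remains to bound

$$
I(T)=\int_0^T\phi_T(t)\,dt,\qquad \phi_T(t)=\exp\Big(\chi(T)t-\int_0^t\chi\Big)\le1 .
$$

For $T\le16$ we have $I(T)=T$. For $T>16$, the bound $\phi_T\le1$ implies $\int_0^Tt\phi_T\,dt\ge I^2/2$, so

$$
I'(T)=\frac{256}{T^2}-\frac2{T^2}\int_0^Tt\phi_T\,dt\le\frac{256-I^2}{T^2}.
$$

Hence $I\le16$ for all $T$. ∎

**Theorem 2.** *Assume (2), with equality allowed. If $\epsilon\le1/100$, then no admissible network collapses under any switching pattern, and*

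$$
V_h-V_*\le\frac{\Lambda}{(1-42\epsilon)V_h}. \tag{13}
$$

*Proof.* Divide voltages and currents by $V_h$, and powers by $V_h^2$. Then $V_h=1$, $\Gamma=\epsilon$ and $V_0=1+RP$. Put $y_k=1-v_k$ and $F_j=f_j/\bar p_j$, so that

$$
y_k=\sum_j\bar p_j\,h_{kj}*F_j-RP .
$$

We work on any interval $(-\infty,t_1]$ on which $d:=\sup_{t,k}y_k^+\le1/50$. With $\delta=d/(1-d)\le1/49$, we have

$$
F_j\ge0,\qquad (F_j-1)^+\le(1+\delta)y_j^+\le\delta .
$$

Define the mean excess and the mean deficit of current by

$$
a=\frac1P\sum_j\bar p_j(F_j-1)^+,\qquad b=\frac1P\sum_j\bar p_j(F_j-1)^- .
$$

Factoring $F_j^2-1$ gives $P^{-1}\sum_j\bar p_jF_j^2\le1+(2+\delta)a-b$.

*Step 1: the slow modes reduce to one scalar kernel.* Superscripts $\mathrm s$ and $\mathrm f$ refer to $S=(0,2/9]$ and $S=(2/9,\infty)$. Restrict all matrices to $\mathcal L$. Let $\Pi=\operatorname{diag}(\bar p_j)$, and let $\kappa(t)$ be the operator norm of $\Pi^{1/2}h^{\rm s}(t)\Pi^{1/2}$. Because $h^{\rm s}(t)\succeq0$, every vector $F$ satisfies

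$$
e_k^\top h^{\rm s}\Pi F\le\frac P2h^{\rm s}_{kk}+\frac1{2P}F^\top\Pi h^{\rm s}\Pi F
\le\frac P2h^{\rm s}_{kk}+\frac{\kappa}{2P}\sum_j\bar p_jF_j^2 .
$$

Bounding the norm by the trace gives $\int\kappa\le\sum_j\bar p_jZ^{\rm s}_{jj}$. Integrate over the past and use $B_k^{\rm s}+B_k^{\rm f}\le RP$ to obtain

$$
y_k\le\tfrac12\kappa*\big((2+\delta)a-b\big)+\sum_j\bar p_j\,h^{\rm f}_{kj}*F_j-B_k^{\rm f}. \tag{14}
$$

*Step 2: choice of time scale.* Let

$$
q(t)=\Big\|\Pi^{1/2}\int_{(0,2/9]}e^{-r_\lambda t}\,dM\;\Pi^{1/2}\Big\| .
$$

Lemma 1 gives $q\le\kappa\le2q$, and (9) gives $q\le q(0)\le\max_j\bar p_j/C_j\le\epsilon$. The function $q$ is a supremum of positive mixtures of exponentials, so it is log-convex. It decays exponentially because $\lambda_0>0$. Apply Lemma 5. If $q\equiv0$, take $q_1=q_2=0$ and $\gamma=1/8$ instead.

Let $E(t)=e^{-\gamma t}$ for $t\ge0$. Since $q_2e^{\gamma t}$ is nondecreasing, $q_2=\nu*E$ for the finite positive measure $\nu=e^{-\gamma t}\,d(q_2e^{\gamma t})$. Define

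$$
z=E*\big((4+2\delta)a-b\big).
$$

Then

$$
\kappa*\big((2+\delta)a-b\big)\le q*\big((4+2\delta)a-b\big)\le(4+2\delta)\,q_1*a+\nu*z ,
$$

and (14) yields

$$
y_k\le(2+\delta)\,q_1*a+\tfrac12\nu*z^++\Big[\sum_j\bar p_j\,h^{\rm f}_{kj}*F_j-B_k^{\rm f}\Big]. \tag{15}
$$

For the fast modes, (8) gives $H_\lambda\le86/5$. So (10) and Cauchy–Schwarz in time give

$$
\sum_j\bar p_j\int|h^{\rm f}_{kj}|\,e^{t/8}dt\le\epsilon\Big(\frac{86}{5}\int_0^\infty e^{-t/4}dt\Big)^{1/2}\le8.3\,\epsilon . \tag{16}
$$

*Step 3: the deficit dominates, that is, $z\le0$.* Since $\sum_j\bar p_jZ^{\rm f}_{kj}\le B^{\rm f}_k$, the bracket in (15) is at most $\sum_j\bar p_j|h^{\rm f}_{kj}|*|F_j-1|$. After this replacement the right side of (15) is nonnegative, so it bounds $y_k^+$.

Average over $k$ with weights $\bar p_k/P$ and convolve with $E$. Every nonnegative kernel $\phi$ satisfies $E*\phi\le(\int\phi\,e^{\gamma t}dt)\,E$. Using this, (16) and the symmetry of $h^{\rm f}$, we find

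$$
\begin{aligned}
E*a&\le(1+\delta)\Big[16(2+\delta)\epsilon\,E*a+8.3\,\epsilon\,E*(a+b)+\tfrac12q_2*z^+\Big]\\
&\le0.42\,E*a+0.085\,E*b+0.52\,q_2*z^+ .
\end{aligned}
$$

It follows that $(4+2\delta)E*a\le E*b+4q_2*z^+$, which says $z\le4q_2*z^+$. For $t<0$ we have $a=0$ and hence $z\le0$. Thus $z^+(t)\le4\epsilon\int_0^tz^+$, and Grönwall's inequality gives $z\le0$ up to time $t_1$.

*Step 4: closing the bound.* Return to (15) with $z^+=0$, $a\le\delta$ and $0\le F_j\le1+\delta$. By (11) and (16), the bracket is at most $\Lambda+8.3\epsilon\delta$. Therefore

$$
d\le\Lambda+\big(16(2+\delta)+8.3\big)\epsilon\delta\le\Lambda+42\epsilon d .
$$

So $d\le\Lambda/(1-42\epsilon)<0.013$. As a function of $t_1$, $d$ is continuous and starts at zero. It can never reach $1/50$, and the bound holds for all time. ∎

**Corollary 1.** *Assume the hypotheses of Theorem 2, or those of Theorem 1 with $V_{\rm tr}\ge2V_0/3$. If the load powers are constant from some time on, the state converges to their high-voltage equilibrium.*

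*Proof.* In both cases $\bar p_k/C_k\le\Gamma<V_*^2$. Under Theorem 2 this holds because $V_*\ge0.98V_h$. Under Theorem 1 it follows from $\Gamma\le\pi\Lambda/2\le\pi V_{\rm tr}^2/4$.

Choose $\tau'>1$ with $\tau'\Gamma<V_*^2$. The Brayton–Moser potential of [1], [2] is

$$
\mathcal P=\sum_\alpha\frac{(\nabla v)_\alpha^2}{2R_\alpha}+\sum_{k\in\mathcal L}p_k\log v_k+\frac12\sum_\alpha(\tau'-\tau_\alpha)L_\alpha\dot i_\alpha^2+\frac{\tau'}2\sum_kC_k\dot v_k^2 .
$$

Once the powers are constant, it satisfies

$$
\dot{\mathcal P}=-\sum_\alpha(\tau'-\tau_\alpha)R_\alpha\dot i_\alpha^2-\sum_k\Big(C_k-\frac{\tau'p_k}{v_k^2}\Big)\dot v_k^2 .
$$

The trajectory is bounded, so by LaSalle's principle every limit point is an equilibrium, and $\dot v\to0$. By uniqueness, it suffices to show that every limit point has load voltages at least $V_h$.

Under Theorem 1, its smallest load voltage $x$ satisfies $x>V_0/2$ and $x(V_0-x)\le RP$, so $x\ge V_h$. Under Theorem 2, $z\le0$ and $\dot v\to0$ give $a\le b$ at the limit point. The total load current is then at most $P/V_h$, so $v_k\ge V_0-RP/V_h=V_h$. ∎

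**Remark 2.** Theorems 1 and 2 use the resistance budget only through $Z_{kk}\le R$ at the loads. They hold for any load dynamics that keep the input power in $[0,\bar p_k]$. A droop-controlled source is covered by counting its droop resistance as a line with $L_\alpha=0$.

We now show that a dip of order $\Gamma/V_h$ cannot be avoided.

**Theorem 3.** *Every inventory satisfying (2) has*

$$
V_h-V_*\ge\min\Big\{V_h,\ c\,\frac{\Gamma}{V_h}\Big\} \tag{17}
$$

*with $c=1/\pi$. For a single load one may take $c=2/\pi$, using three bus networks. For $n\ge4$ identical loads one may take*

$$
c=\frac2\pi\cdot\frac{1-3/n}{1+2\epsilon/\sqrt n}.
$$

*If $c\Gamma>V_h^2$, some admissible network collapses under some switching pattern.*

*Proof.* *The network.* Number the loads $1,\dots,n$ so that $C_1=C_{\min}$, and restrict $\mathbf C$ to the loads. Let $U$ be an orthogonal matrix, chosen below, whose first column $\varphi$ is strictly positive. Put $\sigma_1=1$ and $\sigma_m^2=1+\eta+m\eta^2$ for $m\ge2$. Then

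$$
A:=U\operatorname{diag}(\sigma_m^2)U^\top=(1+\eta)I-\eta\varphi\varphi^\top+O(\eta^2).
$$

Fix $\eta>0$ so small that all $\sigma_m\in[1,2)$ and $\mathbf C^{1/2}A\mathbf C^{1/2}$ has negative off-diagonal entries and positive row sums.

The matrix $\omega^2\mathbf C^{1/2}A\mathbf C^{1/2}+\frac14\mathbf C$ is then the conductance matrix of a set of lines joining the loads to one another and to one junction, which we call the hub. Give these lines time constant $1$. Their total resistance is $O(\omega^{-2})$. Join the hub to a source by a line that uses the rest of the budget $R$.

Start from the high-voltage equilibrium at full rated power. As $\omega\to\infty$, the hub and load voltages approach one another. Any limit $V$ satisfies $V\ge V_h$ and $V(V_0-V)=RP$, so they all tend to $V_h$.

*The response.* Fix $T>0$, amplitudes $I_j\ge0$, and a mode $m(j)$ for each load. Let $\vartheta_m(t)=\omega\sigma_m(t-T)$. On $[0,T]$, prescribe $f_j=I_j$ when $\cos\vartheta_{m(j)}>0$, and $f_j=0$ otherwise. The circuit equations are now linear.

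For fixed $\omega$, let the hub capacitance tend to infinity. The solution converges uniformly on $[0,T]$ to the one in which the hub voltage is constant. For each $\omega$, choose the hub capacitance so that the error is at most $1/\omega$.

With the hub voltage constant, the impulse response is $\mathbf C^{-1/2}U\operatorname{diag}(g_{\lambda_m})U^\top\mathbf C^{-1/2}$, where $\lambda_m=\omega^2\sigma_m^2+1/4$ and

$$
g_{\lambda_m}(t)=e^{-t/2}\big(\cos\omega\sigma_mt+O(1/\omega)\big).
$$

The currents before time $0$ contribute $O(1/\omega)$. The unit square wave equals $\frac12+\frac2\pi\cos\vartheta$ plus higher odd harmonics. Since the $\sigma_m$ are distinct and lie in $[1,2)$, the only resonant term is the fundamental acting on its own mode. To see that the other terms vanish uniformly, approximate the square wave in $L^1$ by a trigonometric polynomial and integrate by parts. Hence, uniformly on $[0,T]$ as $\omega\to\infty$,

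$$
V_h-v_k(t)=\frac2\pi\,\frac{1-e^{-t/2}}{\sqrt{C_k}}\sum_jU_{k,m(j)}U_{j,m(j)}\frac{I_j}{\sqrt{C_j}}\cos\vartheta_{m(j)}(t)+o(1). \tag{18}
$$

Suppose that $f_jv_j\le\bar p_j$ on $[0,T]$. Then $p_j=f_jv_j$ is a switching pattern, and the linear solution solves (1) until a load voltage first reaches zero. So either the network collapses, or (18) is attained at time $T$. It remains to choose the parameters and check this power constraint.

*General inventory.* Let $u$ be the unit vector proportional to $(\bar p_j/\sqrt{C_j})_j$, and let $\varphi=(u+e_1)/\|u+e_1\|$. Take $m(j)=1$ and $I_j=\xi\bar p_j/V_h$, where $0<\xi<1$. Whenever the loads are on, (18) gives $v_j\le V_h+o(1)$, so the power constraint holds for large $\omega$. Since $\varphi_1\,\varphi^\top u=(1+u_1)/2$,

$$
V_h-v_1(T)=\xi(1-e^{-T/2})\,\frac{1+u_1}{\pi}\,\frac{\Gamma}{V_h}+o(1).
$$

Let $\omega\to\infty$, and then let $T\to\infty$ and $\xi\to1$. This gives $c=1/\pi$. For a single load $u_1=1$, which gives $c=2/\pi$.

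*Identical loads $(\bar p,C)$.* Let $U$ be the reflection that exchanges $e_1$ and $n^{-1/2}\mathbf 1$. Then $U_{1j}=n^{-1/2}$, and $U_{kj}=\delta_{kj}-\zeta$ for $k,j\ge2$, where $\zeta=1/(n-\sqrt n)\le2/n$. Take $I_1=0$. For $j\ge2$ take

$$
m(j)=j,\qquad I_j=I:=\frac{\bar p}{V_h(1+2\epsilon/\sqrt n)} .
$$

For $k\ge2$ we have $\sum_{j\ge2}|U_{kj}U_{jj}|\le1+n\zeta\le3$. For large $\omega$, (18) then gives $v_k\le V_h+2I/C\le V_h(1+2\epsilon/\sqrt n)$, so the power constraint holds. As $\omega\to\infty$ and then $T\to\infty$, the dip at load $1$ tends to

$$
\frac2\pi\,\frac IC\,\frac{n-1}{\sqrt n}\,(1-\zeta)\ge\frac2\pi\cdot\frac{1-3/n}{1+2\epsilon/\sqrt n}\cdot\frac{\Gamma}{V_h}.
$$

In every case, if $c\Gamma>V_h^2$ the linear solution becomes negative, so the network collapses. ∎

## V. Discussion

Theorems 2 and 3 place the onset of collapse between $\Gamma=V_h^2/100$ and $\Gamma=\pi V_h^2$, for every inventory satisfying (2). We have not optimized the first constant. For small dips the bounds are much closer.

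Suppose first that all loads are to carry at least a standard capacitance. For $0<\Delta<V_h$, put $V_{\rm tr}=V_h-\Delta$. Let $C^*$ be the infimum of the values $C$ such that $V_*\ge V_{\rm tr}$ for every inventory with total rating $P$ and $C_{\min}\ge C$.

**Corollary 2.** *For every $P\le P_0$,*

$$
\frac{2\tau P}{\pi V_h\Delta}\le C^*\le\frac{2\tau P}{\pi V_h\Delta}+\frac{100\,\tau P}{V_h^2}. \tag{19}
$$

*If $V_{\rm tr}>V_0/2$, then also*

$$
C^*\le\frac{2\tau P}{\pi(V_{\rm tr}-V_l)\Delta}. \tag{20}
$$

*Proof.* The lower bound is Theorem 3 for a single load, and (20) is Theorem 1. For the upper bound in (19), put $X=CV_h^2/(\tau P)$. Then $\epsilon\le1/X$ and $\Lambda\le2V_h^2/(\pi X)$. If $X\ge2V_h/(\pi\Delta)+100$, Theorem 2 bounds the dip by $2V_h/(\pi(X-42))\le\Delta$. ∎

For example, take $V_0=48$ V and $\tau=55\,\mu$s, close to the values in [2]. Let $P=500$ W, $V_h=0.95V_0$ and $V_{\rm tr}=0.9V_0$. Then $179\,\mu$F per load is enough for any number of loads on any admissible topology, while a standard of $159\,\mu$F is not.

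Smaller capacitors suffice when the inventory is known. For $n$ identical loads, $\Gamma=\sqrt n\,\tau\bar p/C$. As $n\to\infty$ and $\epsilon\to0$, the worst dip lies asymptotically between $2/\pi$ and $1/\sqrt2$ times $\Gamma/V_h$, a gap of about 11%.

Consequently, no rule that makes the capacitor proportional to the rating is safe for all $n$. At the small-signal threshold $C=\tau\bar p/V_h^2$ of [1], [2], ten identical loads already give $\Gamma>\pi V_h^2$. A central capacitor bank does not remove the problem, since the hub in Theorem 3 can be arbitrarily large.

Finally, we return to the assumption of [1] that only the instantaneous total power is limited. The demand can then move from bus to bus.

**Proposition 1.** *Replace the rating constraints by $p_k(t)\ge0$ and $\sum_kp_k(t)\le P\le P_0$.*

*(a) Let $C_\Sigma$ be the total capacitance of an admissible network, and let $V_0/2<V_{\rm tr}\le V_h$. All load voltages stay at or above $V_{\rm tr}$ if*

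$$
P\left[R\sqrt{2+\log\frac{2(C_\Sigma+\tau/R)}{C_{\min}}}+\frac{\sqrt{20}\,\tau}{C_{\min}}\right]\le V_{\rm tr}(V_0-V_{\rm tr}). \tag{21}
$$

*(b) However large $C_{\min}$ is, there are networks with three loads and no inductance in which a load voltage comes arbitrarily close to $V_0-\frac{28}{27}RP/V_0$. This is below $V_h$ whenever $V_h>\frac{27}{28}V_0$.*

*Proof.* (a) Lemma 2 applies with $G=P\max_k\int\max_j|h_{kj}|\,dt$, where $j$ and $k$ range over the loads. Split the modes at $\lambda=1/4$. The fast modes have $H_\lambda\le10$. The Cauchy–Schwarz inequality preceding (10), with $x=e_j$, followed by Cauchy–Schwarz in time, bounds their contribution to the integral by $\sqrt{20}/C_{\min}$.

The slow part is positive semidefinite. Its contribution is therefore at most $(R\int\bar h)^{1/2}$, where $\bar h=\max_jh^{\rm s}_{jj}$. A slow $g_\lambda$ decreases from $1$, with $\int g_\lambda=\lambda^{-1}$ and $\int tg_\lambda\le\lambda^{-2}$. Hence $g_\lambda\le\min\{1,(\lambda t)^{-1},2(\lambda t)^{-2}\}$.

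In the proof of Lemma 3, $K'(0)\preceq\mathbf C+Z^{-1}$, so

$$
\int\lambda^{-2}dM_{jj}=(ZK'(0)Z)_{jj}\le R^2C_\Sigma+R .
$$

Thus $\bar h\le\min\{1/C_{\min},\,R/t,\,2R(RC_\Sigma+1)/t^2\}$. Integrating shows that $G$ is at most the left side of (21).

(b) Take a chain from the source through loads $1,2,3$, with resistances $2R/3$, $2R/9$, $R/9$. Let the capacitances be $N^2C$, $C$, $N^4C$. Start at equilibrium with load $3$ alone drawing the current $I=P/V_0$. Let load $1$ alone draw $I$ for a time $N^3RC$, and then load $2$ alone for a time $NRC$. Voltages never exceed $V_0$, so the power limit is respected.

As $N\to\infty$, the capacitors larger than that of the active load keep their voltages during each stage, and the others reach equilibrium. In units of $RI$, the drop at load $3$ stays at $1$. The drop at load $1$ becomes $\frac23+\frac29=\frac89$. The drop at load $2$ then becomes $\frac13\cdot\frac89+\frac23+\frac2{27}=\frac{28}{27}$. ∎

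Part (b) shows that Theorems 1 and 2 would be false if $P$ bounded only the instantaneous total power.

## VI. Design Scheme and Path Forward

For a fixed network with ideal sources, the results give the following procedure.

1. Choose $V_0$, the resistance budget $R$, the largest line time constant $\tau$, and a limit $P\le P_0$ on the sum of the ratings. These determine $V_h$.
2. Choose the lowest acceptable transient voltage $V_{\rm tr}<V_h$.
3. If the mix of loads is unknown, give every load the capacitance in (20), when it applies, or the upper bound in (19). If the inventory is known, choose capacitors using (12) or (13).

No restriction on the timing or coordination of the loads is then needed.

Several questions remain open. We do not know whether the logarithm in (21) can be replaced by a constant, or what the exact small-dip constant is for a general inventory. The networks in Theorem 3 use short lines and fast switching, so a limit on the switching rate may permit smaller capacitors. Secondary source control and changes of topology during operation lie outside Lemma 3 and will need further ideas.
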